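\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{\bf The Critical Decay Rate of the Angle Error\\ in Approximate Projected Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate the projections must be for the approximate projected consensus algorithm to find a point in the intersection of convex sets over a directed time-varying network. Lou, Shi, Johansson and Hong proved convergence when the step sizes $\alpha_k$ and the angle errors $\theta_k$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k\theta_k<\infty$. We show that, for nonincreasing angle errors and in dimension at least three, convergence holds for all closed convex sets with a common point if and only if $\sum\alpha_k=\infty$ and $\theta_k^2\sum_{l<k}\alpha_l$ is bounded. This is true on every uniformly jointly strongly connected network of two or more nodes with common or comparable step sizes. With unit steps, errors of order $k^{-1/2}$ are tolerated with any constant, and any slower decay permits a nonconvergent trajectory. For completely uncoordinated step sizes, we prove convergence under weighted square summability of the errors and a divergence condition at each node, which weakens both hypotheses of the original theorem.
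\end{abstract}

\section{Introduction}

Many tasks in networked estimation, control and computation ask a group of agents to agree on a decision that satisfies all of their private constraints. When the constraints are convex, the network has to find a point in an intersection of convex sets, with each node using only its own set and the messages of its neighbors.

The basic method is the projected consensus algorithm of Nedi\'c, Ozdaglar and Parrilo \cite{NOP}, which alternates local projection with averaging. Randomized and continuous-time versions were studied in \cite{SJ,SJH}, and a Lyapunov analysis for row-stochastic weights was given in \cite{NL}. The method was later extended to paracontractions \cite{FM} and treated through averaging inequalities \cite{PZ}.

Inexact projections were considered by Lou, Shi, Johansson and Hong \cite{LSJH}. In their approximate projected consensus algorithm, node $i$ moves at time $k$ in a direction that deviates from the projection direction by an angle of at most $\theta_k$. It covers a fraction $\alpha_{i,k}$ of the way to the supporting hyperplane. Let $\alpha_k^-$ and $\alpha_k^+$ be the smallest and largest of these fractions. Their main result \cite[Theorem 4.1]{LSJH} gives convergence to a common point of the sets when
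\begin{equation}\label{old}
\sum_k\alpha_k^-=\infty,\qquad \sum_k\alpha_k^+\theta_k<\infty .
\end{equation}
Later results for general sets also require summable errors. The continuous-time theorem of Lou, Hong and Wang \cite[Theorem 5.1]{LHW} assumes the integral form of (\ref{old}). Li and Feng \cite[Theorem 1]{LF} treat nonexpansive operators, with summable absolute errors and step sizes bounded away from $0$ and $1$. For centralized alternating projections, small nonvanishing relative errors are known to be harmless near a transversal intersection \cite{DL}. Without such regularity, (\ref{old}) is the best condition on the angle errors that we know of.

In this paper we find the exact accuracy requirement. Let $\tau_k=\sum_{l<k}\alpha_l^-$. For comparable step sizes and nonincreasing angle errors, the algorithm converges for all convex sets in $\R^m$, $m\ge3$, if and only if
\begin{equation}\label{new}
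\tau_k\to\infty,\qquad \sup_k\theta_k^2\tau_k<\infty .
\end{equation}
The criterion is the same for every network, and it allows even $\sum_k\alpha_k^+\theta_k^2$ to diverge. Its sufficiency needs no monotonicity of the errors, and no boundedness or regularity of the sets. For arbitrary step sizes, we show that (\ref{old}) can be relaxed to $\sum_k\alpha_{i,k}=\infty$ for each $i$ together with $\sum_k\alpha_k^+\theta_k^2<\infty$.

At the critical rate, the usual comparison of the states with a fixed feasible point does not even give boundedness. We compare them with infeasible points as well. This shows that, each time $\tau_k$ is multiplied by four, the network solves a penalized projection problem up to a constant factor. The resulting displacements are then summed by a length estimate in the spirit of the theory of self-contracted curves \cite{MP,DDDL}.

Section 2 fixes notation, and Section 3 describes the network and the algorithm. Section 4 states the main results and carries out the convergence analysis. Section 5 constructs the counterexamples that identify the critical rate. Section 6 works out an example, and Section 7 concludes.

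\section{Preliminaries}

A digraph on $\mathcal V=\{1,\dots,n\}$ is strongly connected if every node can be reached from every other along its arcs. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a tuple $u=(u_1,\dots,u_n)$ of vectors or scalars, let $\Delta(u)=\max_{i,j}|u_i-u_j|$.

For a nonempty closed convex set $K$, $P_K$ is the projection onto $K$ and $|v|_K=|v-P_K(v)|$. The following facts are standard; for (ii) and (iii) see \cite[Lemma 2.1]{LHW}.

\begin{lem}\label{proj}
\begin{itemize}
\item[(i)] The function $|\cdot|_K$ is convex and $1$-Lipschitz.
\item[(ii)] $\langle v-P_K(v),y-P_K(v)\rangle\le0$ for all $v$ and all $y\in K$.
\item[(iii)] $\langle v-P_K(v),v-z\rangle\ge|v|_K^2-|v|_K|z|_K$ for all $v$ and $z$.
\end{itemize}
\end{lem}

\section{Problem Formulation}

The model and assumptions {\bf A1}--{\bf A4} are those of \cite{LSJH}. Node $i\in\mathcal V$ holds a set $X_i\subseteq\R^m$ and a state $x_i(k)\in\R^m$. We write $x(k)=(x_1(k),\dots,x_n(k))$.

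\medskip\noindent{\bf A1} {\it (Convexity)} The sets $X_i$ are closed and convex, and $X_0=\bigcap_{i=1}^nX_i$ is nonempty.

\subsection{Communication Graphs}

Communication at time $k$ is described by a nonnegative matrix $A(k)=[a_{ij}(k)]$. Its digraph has an arc $(i,j)$ whenever $a_{ij}(k)>0$.

\medskip\noindent{\bf A2} {\it (Weights Rule)} Each $A(k)$ is row-stochastic with positive diagonal, and all positive entries are at least some fixed $\eta\in(0,1)$.

\medskip\noindent{\bf A3} {\it (Connectivity)} For some integer $T\ge1$, the union of any $T$ consecutive digraphs is strongly connected.

\subsection{Approximate Projection}

\begin{defn}
Let $0\le\theta<\pi/2$ and $0\le\alpha\le1$. An approximate projection of $v$ onto $K$ with angle error $\theta$ and step size $\alpha$ is a point
\begin{equation}\label{ap}
v+\alpha\big(P_K(v)+e-v\big),\quad\text{where}\quad \langle e,v-P_K(v)\rangle=0,\quad |e|\le|v|_K\tan\theta .
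\end{equation}
Such an error vector $e$ is called admissible.
\end{defn}

The points $P_K(v)+e$ are exactly the supporting approximate projections of \cite{LSJH}. For $v\notin K$, they are the points of the supporting hyperplane at $P_K(v)$ that are seen from $v$ within angle $\theta$ of the projection direction.

\subsection{Distributed Iterative Algorithm}

Given step sizes $\alpha_{i,k}\in[0,1]$ and angle errors $\theta_k$, the algorithm is
\begin{equation}\label{alg}
x_i(k+1)=\sum_{j=1}^na_{ij}(k)P_j^a(k),
\end{equation}
where
\[
P_j^a(k)=x_j(k)+\alpha_{j,k}\big(P_{X_j}(x_j(k))+e_{j,k}-x_j(k)\big)
\]
and $e_{j,k}$ is admissible for $x_j(k)$, $X_j$ and $\theta_k$.

\medskip\noindent{\bf A4} $0\le\theta_k\le\theta^*<\pi/2$ for all $k$.

\begin{defn}
Global optimal consensus is achieved if, for every initial condition and every choice of admissible errors, all $x_i(k)$ converge to one point of $X_0$.
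\end{defn}

\section{Main Results and Convergence Analysis}

Put $\alpha_k^-=\min_i\alpha_{i,k}$ and $\alpha_k^+=\max_i\alpha_{i,k}$, and define
\[
\tau_k=\sum_{l<k}\alpha_l^-,\qquad B_j=\{k:\ 4^j\le\tau_k<4^{j+1}\},\quad j\ge0 .
\]
Some of the results use the following assumption. It holds, for instance, if the nodes use a common step size sequence or if the step sizes are bounded away from zero.

\medskip\noindent{\bf A5} {\it (Comparable Steps)} There is $\Lambda$ such that $\sum_{l<k}\alpha_l^+\le\Lambda(1+\tau_k)$ for all $k$.

\begin{them}\label{thm1}
Let {\bf A1}--{\bf A4} hold, and let $\sum_k\alpha_{i,k}=\infty$ for every $i$. Each of the following conditions implies global optimal consensus:
\begin{itemize}
\item[(a)] $\sum_k\alpha_k^+\theta_k^2<\infty$;
\item[(b)] {\bf A5} holds and $\sup_j\sum_{k\in B_j}\alpha_k^+\theta_k^2<\infty$.
\end{itemize}
\end{them}

For monotone angle errors we obtain a complete characterization.

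\begin{them}\label{thm2}
Let $n\ge2$ and $m\ge3$. Fix any weights, step sizes and nonincreasing angle errors satisfying {\bf A2}--{\bf A5}. The following are equivalent:
\begin{itemize}
\item[(i)] global optimal consensus is achieved for all sets satisfying {\bf A1};
\item[(ii)] global optimal consensus is achieved for all compact sets satisfying {\bf A1};
\item[(iii)] $\tau_k\to\infty$ and $\sup_k\theta_k^2\tau_k<\infty$.
\end{itemize}
The implication (iii)$\Rightarrow$(i) holds in every dimension and without monotonicity.
\end{them}

\begin{rem}
Since $\theta_k^2\le\theta^*\theta_k$ and $\alpha_{i,k}\ge\alpha_k^-$, Theorem \ref{thm1}(a) contains \cite[Theorem 4.1]{LSJH}. It also covers nodes that take turns to project, for which $\alpha_k^-\equiv0$. The divergence condition at each node is the one used for centralized block-iterative projections by Aharoni and Censor \cite{AC}. Proposition \ref{steps} shows that it is necessary.
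\end{rem}

\subsection{Lemmas}

Below, $C$ denotes a positive constant that depends only on the weights and on $\theta^*$ and may change from line to line. Let $\Phi(k,s)=A(k-1)\cdots A(s)$ for $k>s$, and $\Phi(s,s)=I$.

\begin{lem}\label{mix}
Let {\bf A2} and {\bf A3} hold.
\begin{itemize}
\item[(i)] There are stochastic vectors $\pi(k)$ and constants $\mu>0$, $q\in(0,1)$ such that
\[
\pi(k)^T=\pi(k+1)^TA(k),\qquad \pi_i(k)\ge\mu,\qquad |\Phi(k,s)_{ij}-\pi_j(s)|\le Cq^{k-s}.
\]
\item[(ii)] If $u_i(k+1)=\sum_ja_{ij}(k)(u_j(k)+w_j(k))$, then for $k\ge s$
\begin{equation}\label{mix1}
\Delta(u(k))\le Cq^{k-s}\Delta(u(s))+C\sum_{l=s}^{k-1}q^{k-l}\max_j|w_j(l)|,
\end{equation}
and for $p\in\{1,2\}$ and $N\ge s$
\begin{equation}\label{mix2}
\sum_{k=s}^{N-1}\Delta(u(k))^p\le C\Big(\Delta(u(s))^p+\sum_{k=s}^{N-1}\sum_j|w_j(k)|^p\Big).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is well known; see \cite[Lemma 1]{LF}. It holds because all entries of $\Phi(k,s)$ are at least $\eta^{(n-1)T}$ once $k-s\ge(n-1)T$ \cite[Lemma 4.6]{LSJH}, so the rows of $\Phi(k,s)$ converge geometrically to a common limit $\pi(s)^T$.

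For (ii), write $u(k)=\Phi(k,s)u(s)+\sum_{l=s}^{k-1}\Phi(k,l)w(l)$. The difference of two rows of $\Phi(k,l)$ has zero sum and entries of size at most $Cq^{k-l}$, which gives (\ref{mix1}). Young's convolution inequality then gives (\ref{mix2}).
\end{proof}

Along a trajectory of (\ref{alg}), and for $z\in\R^m$, we use the notation
\begin{gather*}
d_{i,k}=|x_i(k)|_{X_i},\qquad Q_k=\Delta(x(k))^2+\sum_i\alpha_{i,k}d_{i,k}^2,\\
R(k,z)=\max_i|x_i(k)-z|,\qquad g(z)=\max_{1\le i\le n}|z|_{X_i}.
\end{gather*}
In the next lemma the angle enters only through its square, and the reference point $z$ need not be feasible. The weighting by $\pi(k)$ in its proof follows \cite{NL}.

\begin{lem}\label{energy}
Let {\bf A1}--{\bf A4} hold. For all $z\in\R^m$, $i$ and $k$,
\begin{equation}\label{one}
|P_i^a(k)-z|^2\le(1+C\alpha_{i,k}\theta_k^2)|x_i(k)-z|^2-\tfrac12\alpha_{i,k}d_{i,k}^2+C\alpha_{i,k}|z|_{X_i}^2 .
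\end{equation}
Moreover, for all $N\ge s$,
\begin{equation}\label{block}
R(N,z)^2+\sum_{k=s}^{N-1}Q_k\le C\exp\Big(C\sum_{k=s}^{N-1}\alpha_k^+\theta_k^2\Big)\Big(R(s,z)^2+g(z)^2\sum_{k=s}^{N-1}\alpha_k^+\Big).
\end{equation}
\end{lem}

\begin{proof}
Abbreviate $\alpha=\alpha_{i,k}$, $d=d_{i,k}$, $t=\tan\theta_k$, $r=|x_i(k)-z|$ and $\zeta=|z|_{X_i}$. Expanding the square and using (\ref{ap}), Lemma \ref{proj}(iii) and $\alpha^2\le\alpha$, we get
\[
|P_i^a(k)-z|^2\le r^2+\alpha\big(-d^2+2d\zeta+2tdr+t^2d^2\big).
\]
We have $2d\zeta\le d^2/4+4\zeta^2$ and $2tdr\le d^2/4+4t^2r^2$. Since $d\le r+\zeta$, also $t^2d^2\le2t^2(r^2+\zeta^2)$. The right side is therefore at most
\[
(1+6\alpha t^2)r^2-\tfrac12\alpha d^2+\alpha(4+2t^2)\zeta^2 .
\]
As $t\le C\theta_k$ by {\bf A4}, this proves (\ref{one}).

Let $V(k)=\sum_i\pi_i(k)|x_i(k)-z|^2$, so that $\mu R(k,z)^2\le V(k)\le R(k,z)^2$. By convexity and Lemma \ref{mix}(i), $V(k+1)\le\sum_i\pi_i(k)|P_i^a(k)-z|^2$. Hence, by (\ref{one}), the quantity
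\[
U(k)=V(k)+\frac\mu2\sum_{l=s}^{k-1}\sum_i\alpha_{i,l}d_{i,l}^2
\]
satisfies $U(k+1)\le(1+C\alpha_k^+\theta_k^2)U(k)+C\alpha_k^+g(z)^2$. Iteration bounds $U(N)$ by the right side of (\ref{block}).

It remains to bound $\sum_k\Delta(x(k))^2$. Apply (\ref{mix2}) with $p=2$ and $w_i(k)=P_i^a(k)-x_i(k)$, and use $|w_i(k)|^2\le C\alpha_{i,k}d_{i,k}^2$ and $\Delta(x(s))\le2R(s,z)$.
\end{proof}

We next need an auxiliary length estimate for points that are separated from their successors by hyperplanes. The averaging over directions in its proof is the mean width idea of Manselli and Pucci \cite{MP}; see also \cite{DDDL,DDD}. Our points need not form a self-contracted sequence, so we prove the estimate in the form required.

\begin{lem}\label{chain}
For every integer $D\ge1$ and every $\kappa\in(0,1]$ there is $c>0$ with the following property. Let $y_1,\dots,y_N\in\R^D$, let $s_1,\dots,s_N>0$, and let $\ell_1,\dots,\ell_N$ be affine functions with gradients of norm one. Suppose that
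\[
|y_{j+1}-y_j|\le s_j+s_{j+1},\qquad \ell_j(y_j)\ge\kappa s_j,\qquad \ell_j(y_l)\le0\quad\text{for }l>j .
\]
Then $\max_{i,j}\ell_j(y_i)\ge c\sum_js_j$.
\end{lem}

\begin{proof}
Let $\nu_j=\nabla\ell_j$. For an interval $I$ of indices put $S(I)=\sum_{j\in I}s_j$ and $H(I)=\max_{i,j\in I}\ell_j(y_i)$, both zero if $I$ is empty. The function $H$ is monotone under inclusion. The polygonal path through the points $y_j$, $j\in I$, has length at most $2S(I)$.

We show by induction on $r$ that there are $\delta_r,c_r\in(0,1]$, depending only on $r$ and $\kappa$, such that
\begin{quote}
if all $\nu_j$, $j\in I$, lie within distance $\delta_r$ of a linear subspace $W$ of dimension $r$, then $H(I)\ge c_rS(I)$.
\end{quote}
The case $r=D$ is the lemma. For $r=0$ take $\delta_0=1/2$ and $c_0=1$; then $I$ must be empty. For $r\ge1$ set
\begin{gather*}
\gamma=\frac{\delta_{r-1}}2,\qquad b=\frac{\min\{c_{r-1},\kappa\}}2,\qquad \varepsilon=\frac b{4r},\qquad v=\Big(\frac{\varepsilon\gamma}4\Big)^r,\\
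\delta_r=\min\Big\{\gamma,\frac{bv}{64}\Big\},\qquad c_r=\frac{bv}{16},
\end{gather*}
and let $I$ and $W$ be as in the claim.

{\it Step 1: cutting $I$ into pieces.} Call an interval $J\subseteq I$ flat if some unit vector $e\in W$ satisfies $|\langle e,\nu_j\rangle|\le\gamma$ for all $j\in J$. These $\nu_j$ are then within $\delta_r+\gamma\le\delta_{r-1}$ of $W\cap e^\perp$, so $H(J)\ge c_{r-1}S(J)$ by induction.

Repeatedly remove from $I$ the shortest initial interval that is not flat, until the remainder is flat or empty. Call the removed intervals pieces. If the remainder carries at least half of $S(I)$, then $H(I)\ge c_{r-1}S(I)/2$ and we are done. So assume that the pieces carry at least half of $S(I)$.

{\it Step 2: a family of separating functions for each piece.} Let $J$ be a piece. Without its last index, $J$ is flat. Either that flat part or the last index carries at least half of $S(J)$, so $H(J)\ge bS(J)$. Choose $j_0\in J$ and a point $u_J\in\{y_i:i\in J\}$ with $\ell_{j_0}(u_J)\ge bS(J)$.

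Since $J$ is not flat, we can successively choose $j_1,\dots,j_r\in J$ so that $P_W\nu_{j_a}$ is at distance more than $\gamma$ from the span of $P_W\nu_{j_1},\dots,P_W\nu_{j_{a-1}}$. Indeed, it suffices to test a unit vector of $W$ orthogonal to this span. Consider the functions
\[
L=\ell_{j_0}+\sum_{a=1}^rt_a\ell_{j_a},\qquad t\in[0,\varepsilon]^r .
\]
For $j\in J$ we have $\ell_j(u_J)\ge\ell_j(y_j)-2S(J)\ge-2S(J)$. Therefore
\begin{equation}\label{sep}
L(u_J)\ge\tfrac b2S(J),\qquad L(y_l)\le0\quad\text{for }l>\max J .
\end{equation}
The coefficients of $L$ are nonnegative and sum to at most $2$. Thus $|\nabla L|\le2$, $|\nabla L-P_W\nabla L|\le2\delta_r$, and $L(y_i)\le2H(I)$ for all $i\in I$. As $t$ varies, $P_W\nabla L$ fills a parallelepiped $\Pi_J$ of $r$-dimensional volume at least $(\varepsilon\gamma)^r$. It lies in the centered ball of radius $2$ in $W$, whose volume is at most $4^r$.

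{\it Step 3: a common direction.} Averaging $\sum_JS(J)\mathbf 1_{\Pi_J}$ over that ball, we find $w\in W$ such that the pieces $J_1,\dots,J_h$ with $w\in\Pi_{J_a}$, listed from left to right, satisfy $\sum_aS(J_a)\ge vS(I)/2$. Let $u_a=u_{J_a}$, and let $L_a$ be the function of the family of $J_a$ with $P_W\nabla L_a=w$. Then $|\nabla L_a-\nabla L_h|\le4\delta_r$, and (\ref{sep}) gives
\[
L_h(u_a)-L_h(u_{a+1})\ge\tfrac b2S(J_a)-4\delta_r|u_a-u_{a+1}|,\qquad a<h .
\]
Add these inequalities to $L_h(u_h)\ge\frac b2S(J_h)$. Since $\sum_a|u_a-u_{a+1}|\le2S(I)$,
\[
2H(I)\ge L_h(u_1)\ge\Big(\frac{bv}4-8\delta_r\Big)S(I)\ge\frac{bv}8S(I).
\]
This completes the induction.
\end{proof}

The last lemma concerns sequences that solve a succession of penalized projection problems up to a constant factor.

\begin{lem}\label{penalty}
Let $G:\R^D\to[0,\infty)$ be convex, with $Z=G^{-1}(0)\ne\emptyset$. For a sequence $(y_j)_{j\ge0}$ in $\R^D$ put
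\begin{equation}\label{rho}
\rho_j=\inf_{z\in\R^D}\big\{|y_j-z|+2^jG(z)\big\}.
\end{equation}
Suppose that for some $M\ge1$ and all $j$,
\begin{equation}\label{quasi}
|y_{j+1}-y_j|\le M\rho_j,\qquad 2^{j+1}G(y_{j+1})\le M\rho_j .
\end{equation}
Then $\sum_j\rho_j<\infty$.
\end{lem}

\begin{proof}
Since $\rho_{j+1}\le2^{j+1}G(y_{j+1})\le M\rho_j$, we may assume that all $\rho_j$ are positive. The set $Z_j=\{z:G(z)\le2^{-j-1}\rho_j\}$ is closed and convex and contains $Z$. By (\ref{rho}), $|y_j|_{Z_j}\ge\rho_j/2$. Define
\[
\ell_j(y)=\frac{\langle y_j-P_{Z_j}(y_j),\,y-P_{Z_j}(y_j)\rangle}{|y_j|_{Z_j}} .
\]
This function has a unit gradient, $\ell_j(y_j)\ge\rho_j/2$, and $\ell_j\le0$ on $Z_j$. In particular, $\ell_j(y)\le|y|_Z$ for all $y$.

{\it Step 1: a bound on $S_N=\sum_{j\le N}\rho_j$.} Fix $N$, and fix an integer $p$ with $2^{p/2}\ge2M$. Let $a_1=0$. As long as $a_r\le N$, let $j_r$ maximize $2^{-j/2}\rho_j$ over $a_r\le j\le N$, and put
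\[
a_{r+1}=j_r+p,\qquad s_r=M\sum_{a_r\le j<a_{r+1},\ j\le N}\rho_j .
\]
Then $\sum_rs_r=MS_N$, and $|y_{j_{r+1}}-y_{j_r}|\le s_r+s_{r+1}$ by (\ref{quasi}). The choice of $j_r$ means that
\[
\rho_j\le2^{(j-j_r)/2}\rho_{j_r}\qquad\text{for }a_r\le j\le N .
\]
Summing a geometric series gives $s_r\le3M2^{p/2}\rho_{j_r}$. Hence $\ell_{j_r}(y_{j_r})\ge\kappa s_r$ with $\kappa=(6M2^{p/2})^{-1}$. Furthermore, for $j_r+p\le l\le N$,
\[
G(y_l)\le M2^{-l}\rho_{l-1}\le M2^{-(l-j_r)/2}\,2^{-j_r}\rho_{j_r}\le2^{-j_r-1}\rho_{j_r},
\]
so $\ell_{j_r}(y_l)\le0$. Lemma \ref{chain} therefore applies to $y_{j_r}$, $s_r$ and $\ell_{j_r}$. It yields a constant $c>0$, independent of $N$, and an index $i_N\le N$ with
\begin{equation}\label{far}
|y_{i_N}|_Z\ge cS_N .
\end{equation}

{\it Step 2: excluding escape to infinity.} Suppose that $S_N\to\infty$. Then $i_N\to\infty$ by (\ref{far}). Fix $z_0\in Z$. The vectors $u_N=(y_{i_N}-z_0)/S_N$ are bounded by (\ref{quasi}), so $u_N\to u$ along a subsequence. For fixed $t\ge0$ and large $N$, convexity and (\ref{quasi}) give
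\[
G(z_0+tu_N)\le\frac t{S_N}G(y_{i_N})\le tM2^{-i_N}\longrightarrow0 .
\]
Since $G$ is continuous, the ray $\{z_0+tu:t\ge0\}$ lies in $Z$. Consequently
\[
|y_{i_N}|_Z\le|y_{i_N}-z_0-S_Nu|=S_N|u_N-u|,
\]
which contradicts (\ref{far}) along the subsequence.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm1}(a)}

Apply (\ref{block}) with $s=0$ and $z\in X_0$. It shows that the states are bounded and that $\sum_kQ_k<\infty$. In particular $\Delta(x(k))\to0$, so there is a point $x^*$ with $\liminf_kR(k,x^*)=0$.

We first show that the states converge to $x^*$, without yet knowing that $x^*$ is feasible. Choose $\varepsilon_0\in(0,1]$ such that $|x^*|_{X_i}\ge2\varepsilon_0$ for every $i$ with $x^*\notin X_i$. Whenever $R(k,x^*)\le\varepsilon_0$, we have $|x^*|_{X_i}\le2d_{i,k}$ for all $i$. At such times, (\ref{one}) and (\ref{alg}) give
\[
R(k+1,x^*)^2\le R(k,x^*)^2+\beta_k,\qquad \beta_k=C(\alpha_k^+\theta_k^2+Q_k).
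\]
The sequence $\beta_k$ is summable. Given $\varepsilon\in(0,\varepsilon_0]$, choose $s$ with $R(s,x^*)^2+\sum_{k\ge s}\beta_k\le\varepsilon^2$. By induction, $R(k,x^*)\le\varepsilon$ for all $k\ge s$. Thus $x_i(k)\to x^*$ for every $i$.

It follows that $d_{i,k}\to|x^*|_{X_i}$. Since $\sum_k\alpha_{i,k}d_{i,k}^2<\infty$ and $\sum_k\alpha_{i,k}=\infty$, this limit is zero. Hence $x^*\in X_0$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm1}(b)}

By {\bf A5} and the divergence assumption, $\tau_k\to\infty$. Let $b_j$ be the first $k$ with $\tau_k\ge4^j$. Then $B_j=\{b_j,\dots,b_{j+1}-1\}$ and $4^j\le\tau_{b_j}<4^j+1$. Therefore
\begin{equation}\label{mass}
\sum_{k\in B_j}\alpha_k^-\ge4^j,\qquad \sum_{k<b_{j+1}}\alpha_k^+\le6\Lambda4^j .
\end{equation}
For $z=(z_1,\dots,z_n)\in\R^{nm}$ define
\[
G(z)=\max_i|z_i|_{X_i}+\Delta(z).
\]
This function is convex, and it vanishes exactly when $z_1=\dots=z_n\in X_0$. Let $k_j$ minimize $G(x(k))$ over $k\in B_j$, put $y_j=x(k_j)$, and define $\rho_j$ by (\ref{rho}). Since $\alpha_k^-G(x(k))^2\le2Q_k$, (\ref{mass}) gives
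\begin{equation}\label{res}
4^{j+1}G(y_{j+1})^2\le2\sum_{k\in B_{j+1}}Q_k .
\end{equation}

Take any $z\in\R^{nm}$. Its first component satisfies
\[
g(z_1)\le G(z),\qquad R(k_j,z_1)\le|y_j-z|+G(z).
\]
Apply (\ref{block}) with the reference point $z_1$, with $s=k_j$, and with $k_j\le N\le b_{j+2}$. Only times in $B_j\cup B_{j+1}$ occur in the sums, so the exponential factor is bounded uniformly in $j$. Using (\ref{mass}), we obtain
\[
R(N,z_1)^2+\sum_{k=k_j}^{N-1}Q_k\le M_0\big(|y_j-z|+2^jG(z)\big)^2,
\]
where $M_0$ does not depend on $j$, $N$ or $z$. Combine this with (\ref{res}) and with
\[
|x(N)-y_j|\le\sqrt n\,\big(R(N,z_1)+R(k_j,z_1)\big),
\]
and take the infimum over $z$. We get a constant $M\ge1$ such that, for all $j$,
\begin{equation}\label{move}
\max_{k_j\le N\le k_{j+1}}|x(N)-y_j|\le M\rho_j,\qquad 2^{j+1}G(y_{j+1})\le M\rho_j .
\end{equation}
Lemma \ref{penalty} now gives $\sum_j\rho_j<\infty$. By (\ref{move}), the points $y_j$ converge, the whole sequence $x(k)$ has the same limit, and $G$ vanishes at that limit. \hfill$\square$

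\subsubsection{Proof of Theorem \ref{thm2}}

Assume (iii), and let $\Theta=\sup_k\theta_k^2\tau_k$. Then $\sum_k\alpha_{i,k}=\infty$ for every $i$. For $k\in B_j$ we have $\theta_k^2\le4^{-j}\Theta$, so (\ref{mass}) gives $\sum_{k\in B_j}\alpha_k^+\theta_k^2\le6\Lambda\Theta$. Theorem \ref{thm1}(b) yields (i). Clearly (i) implies (ii).

For (ii)$\Rightarrow$(iii) we use the two propositions of the next section. If $\tau_k$ is bounded, then $\sum_k\alpha_k^+<\infty$ by {\bf A5}, and (ii) fails by Proposition \ref{steps}. If $\theta_k^2\tau_k$ is unbounded, then (ii) fails by Proposition \ref{angles}. \hfill$\square$

\section{Critical Decay of the Angle Error}

We now show that a slower decay of the angle error can destroy convergence on any network. The errors play two roles in the construction. They hold the states in a region where two sets are separated by a thin gap, and they convert the motion across this gap into a drift along a third coordinate.

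\begin{pro}\label{angles}
Let $n\ge2$ and $m\ge3$, let {\bf A2}--{\bf A4} hold, and let $\theta_k$ be nonincreasing. Put $\sigma_k=\sum_{l<k}\min\{\alpha_{1,l},\alpha_{2,l}\}$, so that $\sigma_k\ge\tau_k$. If $\sup_k\theta_k^2\sigma_k=\infty$, then there are compact sets satisfying {\bf A1} and a bounded trajectory of (\ref{alg}) along which the states do not converge to a common point.
\end{pro}

\begin{proof}
It suffices to treat $m=3$, since the construction can be embedded in $\R^m$. We first use unbounded sets $Y_i$ and truncate them at the end.

{\it Step 1: the sets.} Choose times $0=N_0<N_1<\cdots$ such that, with $\omega_r=\theta_{N_r}/2$,
\begin{equation}\label{epochs}
\omega_r^2(\sigma_{N_r}-\sigma_{N_{r-1}})\ge4^r,\qquad r\ge1 .
\end{equation}
This is possible because $\theta_k$ is bounded and $\theta_k^2\sigma_k$ is not. Let $I_r=\{N_{r-1},\dots,N_r-1\}$. The numbers $\omega_r\in(0,1)$ are nonincreasing, and $\sqrt2\,\omega_r\le\tan\theta_k$ for $k\in I_r$.

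Let $f:\R\to\R$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\omega_r$ on $(2^{-r-1},2^{-r})$ for $r\ge1$, and has slope $\omega_1$ on $(1/2,\infty)$. It is convex, nondecreasing and $1$-Lipschitz, and $f(2^{-r})\ge2^{-r-1}\omega_r$. Put
\[
Y_1=\{(a,b,c):b\ge f(a)\},\qquad Y_i=\{(a,b,c):b\le0\}\quad(i\ge2).
\]
All these sets contain the origin. Start every node at $(1/2,0,0)$, and write $d_{i,k}=|x_i(k)|_{Y_i}$.

{\it Step 2: the errors.} For $k\in I_r$ we take
\[
e_{i,k}=e'_{i,k}+\varsigma_k\,\omega_rd_{i,k}\,(0,0,1),
\]
with signs $\varsigma_k=\pm1$ to be chosen later. Set $e'_{i,k}=0$ if $i\ge2$ or $x_i(k)\in Y_i$. If $x_1(k)=(a,b,c)\notin Y_1$, its projection has the form $p=(a',f(a'),c)$, and
\[
x_1(k)-p=\lambda(\xi,-1,0)\qquad\text{for some }\lambda>0,\ \xi\in\partial f(a').
\]
In particular $a'\le a$. If $a'\ge2^{-r}$, set $e'_{1,k}=0$. Otherwise $0\le\xi\le\omega_r$, and we set $e'_{1,k}=\lambda\xi(1,\xi,0)$. This vector is orthogonal to $x_1(k)-p$, has norm $\xi d_{1,k}$, and satisfies
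\begin{equation}\label{target}
p+e'_{1,k}=\big(a,\ f(a')+\xi(a-a'),\ c\big).
\end{equation}
The second coordinate in (\ref{target}) lies in $[0,f(a)]$. In all cases $e_{i,k}$ is orthogonal to the projection direction and has norm at most $\sqrt2\,\omega_rd_{i,k}$, so it is admissible.

Let $\Omega_r=[2^{-r},1]\times[0,1]\times\R$. The cases above show that if $k\in I_r$ and $x_i(k)\in\Omega_r$, then $P_{Y_i}(x_i(k))+e_{i,k}\in\Omega_r$. The sets $\Omega_r$ are convex and increase with $r$. By induction, $x_i(k)\in\Omega_r$ for all $i$ and all $k\in I_r$. In particular $d_{i,k}\le1$. The first two coordinates of the states, and hence the distances $d_{i,k}$, do not depend on the signs $\varsigma_k$.

{\it Step 3: the total error is infinite.} Denote coordinates by superscripts. The function $f(a)-b$ is $\sqrt2$-Lipschitz and nonpositive on $Y_1$, and $d_{2,k}=x_2^{(2)}(k)$. Thus, for $k\in I_r$,
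\[
2^{-r-1}\omega_r\le f\big(x_1^{(1)}(k)\big)\le\sqrt2\,d_{1,k}+x_1^{(2)}(k)\le\sqrt2\,d_{1,k}+d_{2,k}+\Delta\big(x^{(2)}(k)\big).
\]
Put $F_r=\sum_{k\in I_r}\sum_i\alpha_{i,k}d_{i,k}$. Inequality (\ref{mix2}) with $p=1$, applied to the second coordinates, gives $\sum_{k\in I_r}\Delta(x^{(2)}(k))\le C(1+F_r)$. Multiply the last display by $\omega_r\min\{\alpha_{1,k},\alpha_{2,k}\}$ and sum over $I_r$. By (\ref{epochs}),
\[
2^{r-1}\le C(1+\omega_rF_r).
\]
Hence $\sum_r\omega_rF_r=\infty$.

{\it Step 4: oscillation.} The weighted mean $\bar c(k)=\sum_i\pi_i(k)x_i^{(3)}(k)$ satisfies
\[
\bar c(k+1)=\bar c(k)+\varsigma_kh_k,\qquad h_k=\omega_r\sum_i\pi_i(k)\alpha_{i,k}d_{i,k}\quad(k\in I_r).
\]
Here $0\le h_k\le1$ and $\sum_kh_k\ge\mu\sum_r\omega_rF_r=\infty$. Take $\varsigma_k=1$ until $\bar c\ge1$, then $\varsigma_k=-1$ until $\bar c\le-1$, and repeat. Every phase ends, so $\bar c(k)$ has no limit, and the states cannot converge to a common point.

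Moreover $|\bar c(k)|\le2$, and $\Delta(x^{(3)}(k))$ is bounded by (\ref{mix1}). The trajectory is therefore bounded. Let $B$ be a closed ball containing the origin, all states $x_i(k)$ and all projections $P_{Y_i}(x_i(k))$, and put $X_i=Y_i\cap B$. Then $P_{X_i}(x_i(k))=P_{Y_i}(x_i(k))$, so the same sequence is a trajectory for the compact sets $X_i$.
\end{proof}

The divergence of the step sizes is also necessary, at each node separately. The necessity of $\sum_k\alpha_k^+=\infty$, for steps smaller than one, was shown in \cite[Theorem 4.2]{LSJH}.

\begin{pro}\label{steps}
Let $n\ge2$, and let {\bf A2} and {\bf A3} hold. If $\sum_k\alpha_{i,k}<\infty$ for some $i$, then global optimal consensus fails for some compact sets satisfying {\bf A1}, even with zero errors.
\end{pro}

\begin{proof}
Work on a coordinate axis. Take $X_i=\{0\}$ and $X_j=[0,1]$ for $j\ne i$, start all nodes at $1$, and use zero errors. The states stay in $[0,1]$, and $x_j(k)\ge\eta^k$ for $j\ne i$. Hence $\bar x(k)=\sum_j\pi_j(k)x_j(k)$ is positive for all $k$. Also
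\[
\bar x(k+1)=\bar x(k)-\alpha_{i,k}\pi_i(k)x_i(k)\ge(1-\alpha_{i,k})\bar x(k).
\]
Since $\prod_{k\ge s}(1-\alpha_{i,k})>0$ for large $s$, $\bar x(k)$ stays away from zero, whereas $X_0=\{0\}$.
\end{proof}

\begin{rem}
Assumption {\bf A5} cannot be deleted from Theorem \ref{thm2}. Take $n=3$, $\alpha_{1,k}=\alpha_{2,k}=1$, $\alpha_{3,k}=1/(k+1)$ and $\theta_k=(k+1)^{-1/4}$. Then condition (iii) holds, but Proposition \ref{angles} provides a counterexample to (ii).
\end{rem}

\section{An Example}

Consider any network satisfying {\bf A2} and {\bf A3}, with $n\ge2$ and $m\ge3$. Let
\[
\alpha_{i,k}=(k+1)^{-a},\qquad \theta_k=\min\{\theta^*,\ c\,(k+1)^{-b}\},
\]
where $0\le a<1$, $b\ge0$, $c>0$ and $0<\theta^*<\pi/2$. Then $\tau_k$ has order $k^{1-a}$, and the conditions compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Condition (\ref{old}) of \cite{LSJH} (sufficient) & $b>1-a$\\
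Theorem \ref{thm1}(a) (sufficient) & $b>(1-a)/2$\\
Theorem \ref{thm2} (necessary and sufficient) & $b\ge(1-a)/2$\\
\hline
\end{tabular}
\end{center}
At the critical exponent the constant $c$ is arbitrary, but no unbounded factor is allowed. With unit steps, for instance, angle errors eventually equal to $k^{-1/2}\log\log k$ already admit a nonconvergent trajectory.

\section{Conclusions}

For comparable step sizes and nonincreasing angle errors, condition (\ref{new}) is exactly what the approximate projected consensus algorithm needs in order to solve every convex intersection problem in dimension at least three. It does not depend on the network. For arbitrary step sizes, weighted square summability of the angle errors suffices, provided the step sizes of each node have an infinite sum. We have not determined the exact condition for nonmonotone errors, for step sizes that violate {\bf A5}, or in the plane, where Theorem \ref{thm1} gives sufficient conditions only.

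\end{document}
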